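# The Exact Price of Choosing Examples

Claude

*Autonomous unpublished manuscript*

### Optimal Selection Certificates for Every Correlated Prompt Library

**Abstract.** Li and Long certify a prompt chosen and scored on the same $k$ examples by a surcharge of order $\sqrt{\kappa/k}$, where $\kappa$ is the information spent on selection. Their constants are sharp for the worst prompt library, and they ask how to account for correlation between prompts. For bounded losses, we determine the best constant in both of their high-probability guarantees, library by library and at each confidence level. It is approximated by a quantile of a Gaussian process, and it can be estimated from the scoring data alone. The resulting certificates are valid in finite samples and lose no multiplicative factor. For the PAC-Bayesian guarantee at inverse temperature $\lambda$, the additive loss is $1/k+\lambda^2/k^2$, up to a polynomial in $\log k$, the log-confidence, and the smaller of $\lambda^2/k$ and the log-size of the library. Both terms are necessary for the Gaussian approximation. For the maximal-leakage guarantee, the loss is $k^{-3/4}$, up to a polynomial in $\kappa$ and logarithms. The library may be infinite, and nothing is assumed about its covariance.

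## 1 Introduction

Score a thousand paraphrases of one instruction on the same $k$ validation queries. They fail on nearly the same queries, so choosing among them creates little optimism. A certificate that sees only the information spent on the choice must still charge as though their errors were independent.

The transfer theorem of Li and Long (2026, Theorem 4.2) is such a certificate. Write $\Gamma_t$ for deployment risk minus reported score under the transcript $t$. For losses in $[0,1]$, its two high-probability clauses state that each of the following holds with probability at least $1-\delta$:

$$\Gamma_T\le\sqrt{\frac{\kappa+\log(1/\delta)}{2k_{\rm eff}}}\qquad\text{if the pipeline has maximal leakage at most }\kappa,\tag{1}$$

$$\mathbb E_{t\sim Q}\Gamma_t\le\frac{\mathrm{KL}(Q\|\Pi)}{\lambda}+\Big[\frac{\log(1/\delta)}{\lambda}+\frac{\lambda}{8k_{\rm eff}}\Big]\qquad\text{for all posteriors }Q.\tag{2}$$

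Here $k_{\rm eff}=k$ for uniform weights on $k$ independent examples. In their experiments the surcharges exceed the observed gaps by factors of three to eight for $k\le128$. Their first open question asks for a covariance-aware transfer bound.

**A running example.** Take a large library of prompts with 0–1 losses, risk $1/2$, pairwise error correlation $\varrho<1$, and a uniform prior. Let $z_\delta$ be the upper $\delta$-quantile of the standard normal law. Up to our remainder, the smallest number that can replace the bracket in (2) is
$$z_\delta\sqrt{\frac{\varrho}{4k}}+\frac{\lambda(1-\varrho)}{8k}.$$
After tuning $\lambda$ for a posterior of divergence $\kappa$, the surcharge is $\sqrt{(1-\varrho)\kappa/(2k)}+z_\delta\sqrt{\varrho/(4k)}$. Capacity is charged only against the errors that prompts do not share, and confidence only against those they do. Real libraries have no such formula, and their covariance is unknown. This leads to our question:

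> *What is the smallest valid surcharge for the library at hand, and can it be read off the scoring data?*

**Main results.**

1. **Optimal constants for every library.** The best constants in (1) and (2) are quantiles of two explicit functionals of $\Gamma$. Theorem 4.2 shows that $\Gamma$ may be replaced by the Gaussian process with the same covariance. At the usual scale $\lambda\asymp\sqrt k$, the PAC-Bayesian remainder is $\mathrm{polylog}(k/\delta)/k$, uniformly over libraries and priors.
2. **Certificates computed from the store.** The same bounds hold for a multiplier process built from the observed losses. This gives finite-sample certificates that match the optimal ones up to the remainder (Corollary 4.3).
3. **Matching lower bounds.** No statistic of the store locates the optimal constant to within $o(1/k)$, and the Gaussian approximation must also lose $\lambda^2/k^2$ (Theorem 4.4).

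We treat bounded losses and the two high-probability clauses. We make no new claim about the expected-gap clause of Li and Long.

## 2 Related work

**Information-theoretic certificates.** Inequality (1) rests on maximal leakage (Issa et al., 2020; Esposito et al., 2021), and (2) on PAC-Bayesian change of measure (Catoni, 2007). Chaining makes bounds of this kind sensitive to correlation (Audibert and Bousquet, 2007; Asadi et al., 2018). Liu (2025, 2026) characterizes the expected selection bias of a Gaussian process up to universal factors. Khribch and Chérief-Abdellatif (2026) compare sub-Gaussian with Gaussian vectors at the explicit factor $2\sqrt2$. These results lose a multiplicative constant. Ours identify the quantile itself.

**Gaussian approximation of maxima.** For the best of finitely many candidates, the optimal surcharge is a quantile of a maximum. Chernozhukov et al. (2013) approximate it by Gaussian and multiplier maxima, and we borrow their multiplier construction. The rate $k^{-1/4}$ of Chernozhukov et al. (2022) corresponds to a remainder $k^{-3/4}$ on our scale. Rates near $k^{-1/2}$ under general covariance were obtained recently (Chernozhukov et al., 2026; Lopes and Masini, 2026; arXiv:2612.19649). For a hard finite menu we do not improve on them.

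Those theorems concern rectangles, and our events are not rectangles. The functional behind (1) is an order statistic of unrestricted rank. The functional behind (2) becomes a maximum only after adding Gumbel noise of scale $1/\lambda$. When $\lambda\asymp\sqrt k$, that noise has the same order as the certificate.

**Smooth statistics.** Root-$k$ approximations for quadratic functionals classically use several nonzero eigenvalues of the covariance (Götze, 1979; Bentkus and Götze, 1996). We avoid such a condition by splitting the Hessian locally into a low-dimensional part and a high-rank part. The split is in the spirit of Kane's (2017) decomposition of Gaussian polynomials. We also use the stability of softmax Hessians (cf. Bach, 2010), a cumulant-type expansion (cf. Barbour, 1986), and integration by parts from the Malliavin calculus.

## 3 Libraries and their three gap processes

We use the model of Li and Long and condition throughout on their public side information.

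### 3.1 Scoring data and transcripts

The store $S$ consists of $n$ independent blocks whose items have a common marginal law. An i.i.d. store has singleton blocks. A transcript $t$ in a standard Borel *library* $\mathcal T$ measurably specifies a loss function, the scored items, and nonnegative weights summing to one. Let $\pi_i(t)$ be the weight placed on block $i$, and let $\widehat L_i(t)$ be that block's weighted loss. The reported score is $\widehat L(t)=\sum_i\widehat L_i(t)$, and the risk is $L(t)=\mathbb E\widehat L(t)$.

**Assumption 3.1 (Losses and weights).** Losses lie in $[0,1]$, and for some $k\ge2$ we have $\pi_i(t)\le1/k$ for all $i$ and $t$.

Uniform weights on $k$ items from distinct blocks satisfy this. The scored items may depend on $t$, and $n$ is unrestricted.

### 3.2 Real, Gaussian, and multiplier gaps

**Definition 3.2 (Gap processes).** Put $X_i(t)=\pi_i(t)L(t)-\widehat L_i(t)$. The *real gap* is $\Gamma_t=\sum_iX_i(t)$. The *Gaussian gap* $G$ is a jointly measurable centered Gaussian process with the covariance of $\Gamma$. With independent standard normals $g_i$, independent of $S$, the *multiplier gap* is
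$$\widehat G_t=\sum_ig_i\big(\pi_i(t)\widehat L(t)-\widehat L_i(t)\big).$$

The last process can be simulated from the table of observed losses.

**Definition 3.3 (Selection statistics).** Fix a law $\Pi$ on $\mathcal T$. For a function $y$ on $\mathcal T$, define $V(y)$ in one of two ways.

- *Realized case*, $\kappa\ge0$: $V(y)$ is a random variable with $\mathbb P(V(y)>z\mid y)=\min\{1,e^\kappa\,\Pi(t:y_t>z)\}$.
- *Posterior case*, $\lambda\ge1$: $V(y)=\lambda^{-1}\log\int e^{\lambda y_t}\,\Pi(dt)$.

Let $c(\delta)=\min\{z:\mathbb P(V(\Gamma)>z)\le\delta\}$. Define $c^G(\delta)$ likewise from $V(G)$, and $\widehat c(\delta)$ from the conditional law of $V(\widehat G)$ given $S$.

Call a pipeline *$(\kappa,\Pi)$-bounded* if the conditional law of $T$ given $S$ is almost surely at most $e^\kappa\Pi$. A pipeline has maximal leakage at most $\kappa$ exactly when it is $(\kappa,\Pi)$-bounded for some $\Pi$. One obtains $\Pi$ by normalizing the essential supremum of its conditional densities.

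## 4 The exact transfer principle

### 4.1 The best constant for a fixed library

**Lemma 4.1 (Optimal constants).** *Under Assumption 3.1:*

1. *In the realized case, $c(\delta)$ is the smallest $z$ such that every $(\kappa,\Pi)$-bounded pipeline has $\mathbb P(\Gamma_T\le z)\ge1-\delta$.*
2. *In the posterior case, $c(\delta)$ is the smallest $z$ such that, with probability at least $1-\delta$, all $Q$ satisfy $\mathbb E_Q\Gamma\le\mathrm{KL}(Q\|\Pi)/\lambda+z$.*

Thus (1) and the bracket in (2) are upper bounds on $c(\delta)$. The constant itself depends on the entire unknown law of the losses.

### 4.2 Optimal certificates after selection

**Theorem 4.2 (Exact transfer).** *There is an absolute constant $C$ with the following property. Let Assumption 3.1 hold, let $\eta\in(0,1/4]$, and define $\Delta$ as follows.*

1. ***Realized gap.*** $\ \Delta=C\big(\kappa+\log(k/\eta)\big)^C\,k^{-3/4}$.
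2. ***Posterior risk.*** *With $\Lambda=\log(k/\eta)+\min\{\lambda^2/k,\ \log|\mathcal T|\}$,*
$$\Delta=C\Lambda^C\min\Big\{\frac1k+\frac{\lambda^2}{k^2},\ k^{-3/4}\Big\}.$$

*Then, for every $\delta\in(\eta,1-\eta)$,*
$$c^G(\delta+\eta)-\Delta\ \le\ c(\delta)\ \le\ c^G(\delta-\eta)+\Delta.\tag{3}$$
*With probability at least $1-\eta$ over the store, (3) also holds for all such $\delta$ with $\widehat c$ in place of $c^G$.*

**Corollary 4.3 (A computable optimal certificate).** *Fix $\delta\in(0,1)$, take $\eta=\delta/(4k)$, and set $\widehat z=\widehat c(\delta-2\eta)+\Delta$.*

1. *In the realized case, every $(\kappa,\Pi)$-bounded pipeline satisfies $L(T)\le\widehat L(T)+\widehat z$ with probability at least $1-\delta$.*
2. *In the posterior case, with probability at least $1-\delta$, all $Q$ satisfy $\mathbb E_QL\le\mathbb E_Q\widehat L+\mathrm{KL}(Q\|\Pi)/\lambda+\widehat z$.*

*In both cases, $\widehat z\le c(\delta(1-1/k))+2\Delta$ with probability at least $1-\eta$.*

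*Proof.* On the event of Theorem 4.2, $c(\delta-\eta)\le\widehat z\le c(\delta-3\eta)+2\Delta$. Apply Lemma 4.1 at level $\delta-\eta$ and take a union bound. ∎

**Reading the certificate.** The last assertion compares $\widehat z$ with every valid constant, including those that use the true data distribution. In the running example, $G_t=(\sqrt\varrho\,g_0+\sqrt{1-\varrho}\,g_t)/(2\sqrt k)$. As the library grows, the posterior statistic $V(G)$ converges to $\sqrt\varrho\,g_0/(2\sqrt k)+\lambda(1-\varrho)/(8k)$. This gives the formula of Section 1, since $\Delta$ is bounded uniformly in the library size.

*Proof idea.* We interpolate between $\Gamma$ and $G$ and bound the change in a smoothed tail probability by a multiple of the smoothed density. A shift of the threshold then absorbs the error, so no anti-concentration is needed. One Gaussian integration by parts gives the remainder $k^{-3/4}$. Reaching $1/k$ requires a second, which normally divides by a gradient that may vanish. We remove polylogarithmically many top eigendirections of the local Hessian and integrate by parts along them directly. In the other directions, either the Hessian is negligible or its rank is high enough to keep the gradient away from zero. Finally, the multiplier quantile concentrates at scale $1/k$, up to logarithms, because deleting blocks perturbs it by a vector of that Euclidean length. Appendices B–D give the full proofs.

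### 4.3 Why the posterior remainder cannot be improved

**Theorem 4.4 (The remainder is necessary).**

1. *Let $k\ge3$ be odd, $\eta<1/(8k)$, and $\Delta<3/(8k)$. There are two i.i.d. store laws, with one prompt and the same Gaussian gap, such that no statistic of the store lies in $[c(\frac12+\eta)-\Delta,\ c(\frac12-\eta)+\Delta]$ with probability at least $2/3$ under both.*
2. *For integer $k$ and $1\le\lambda\le k$, there is a sequence of libraries along which the posterior statistics $V(G)$ and $V(\Gamma)$ converge in probability to constants differing by $\frac{\lambda^2}{64k^2}(1+O(\lambda/k))$.*

Hence the posterior remainder is optimal up to logarithms whenever $\lambda\le\sqrt k\,\mathrm{polylog}(k)$.

## 5 Discussion

**What the correlations are worth.** Up to a lower-order term, the price of selection depends on the data distribution only through the covariance of the gaps. The examples used for selection already contain enough information to recover that price.

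**Limitations and open directions.** We have not optimized $C$, and we claim no numerical gain at the sample sizes $k\le256$ studied by Li and Long. The realized certificate requires knowing $\Pi$ as well as $\kappa$. We do not know whether its remainder $k^{-3/4}$ can be reduced to $1/k$ up to logarithms. Unbounded losses are not covered.

# Appendix

**Organization.** Appendix A collects notation and tools. Appendix B proves the Gaussian comparison for a finite library, and Appendix C proves its multiplier version. Appendix D deduces the results of Section 4.

## A Preliminaries

### A.1 Notation

In Appendices A–C the library is $\{1,\dots,M\}$, and $b=1/k$. The vectors $X_i\in\mathbb R^M$ are independent and centered, with $|X_i(t)|\le\pi_i(t)$. Hence
$$\|X_i\|_\infty\le b,\qquad\sum_iX_i(t)^2\le1/k,\qquad\sum_i\|X_i\|_\infty^2\le M/k.$$
Put $\Sigma=\mathrm{Cov}(\Gamma)$ and $\Xi=\sum_ig_iX_i$. Every coordinate of $\Gamma$, $G$, $\Xi$ and $\widehat G$ is centered and $(1/k)$-sub-Gaussian.

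Let $p=\lceil C_*\log(Mk/\eta)\rceil$. We write $x\lesssim y$ for $x\le Cp^Cy$. The constants $C,C_0,C_1$ are absolute and do not depend on $C_*\ge1$. We choose $C_*$ last, so large that $e^{-p}$ times each of the finitely many polynomials in $p,M,k,1/\eta$ arising below is at most $\eta$.

For a tensor, $\|\cdot\|_1$, $|\cdot|$ and $\|\cdot\|_\infty$ are the entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms.

The laws of $U$ and $U'$ are *$(\Delta,\eta)$-close* if $\mathbb P(U>z+\Delta)\le\mathbb P(U'>z)+\eta$ for all $z$, and the same holds with $U,U'$ exchanged. Both parameters add along a chain of comparisons, and closeness is preserved by mixtures. Closeness of $V(\Gamma)$ and $V(G)$ gives (3).

### A.2 Auxiliary results

If $0\le w\le1/\tau$, splitting at $|\xi|=e\|\xi\|_{L^p}$ gives
$$\mathbb E\,w|\xi|\le e\|\xi\|_{L^p}\big(\mathbb Ew+e^{-p}/\tau\big).\tag{4}$$
Also, the largest absolute value of $M^r$ centered Gaussians of variance at most $\sigma^2$ has $L^p$ norm at most $C\sigma\sqrt{rp}$.

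For a standard Gaussian $g\in\mathbb R^N$, let $\nabla^*W=\langle g,W\rangle-\operatorname{div}W$ be the adjoint of the gradient, and let $\mathcal L=\nabla^*\nabla$. We use Meyer's inequality with the constant of Arcozzi (1998). It states that, in every dimension, for $1<q<\infty$ and centered $h$,
$$\|\nabla\mathcal L^{-1/2}h\|_{L^q}\le C\max\{q,\tfrac q{q-1}\}\,\|h\|_{L^q}.$$
The following consequence is standard. We include the proof to record its dependence on $p$.

**Lemma A.1 (Divergences).** *For smooth bounded vector fields $W$ and matrix fields $B$ with bounded derivatives,*
$$\|\nabla^*W\|_{L^p}\lesssim\|W\|_{L^p}+\|\nabla W\|_{L^p},\qquad\|\nabla^*\nabla^*B\|_{L^p}\lesssim\sum_{m=0}^2\|\nabla^mB\|_{L^p},$$
*where tensors are measured in the norm $|\cdot|$.*

*Proof.* By duality, $\mathcal R=\mathcal L^{-1/2}\nabla^*$ has norm at most $Cp$ on $L^p$. Since $p\ge2$, Gaussian averaging extends this bound to Hilbert-valued functions. The Hermite expansion gives $\nabla^*=\mathcal R(I+\mathcal L)^{1/2}$ and $\mathcal L^{1/2}=\mathcal R\nabla$. Moreover,
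$$(I+\mathcal L)^{1/2}-\mathcal L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty e^{-s\mathcal L}(1-e^{-s})s^{-3/2}\,ds$$
is an average of contractions. This proves the first bound, also for Hilbert-valued fields. Apply it twice, using $\partial_j\nabla^*W=W_j+\nabla^*\partial_jW$, to obtain the second. ∎

### A.3 Regular statistics

Call a smooth $F:\mathbb R^M\to\mathbb R$ *$\rho$-regular* if $\|\nabla^rF\|_1\le2\,r!\,\rho^{1-r}$ everywhere, for all $r\ge1$. Such an $F$ is 2-Lipschitz for $\|\cdot\|_\infty$.

Let $\varphi(x)=1/(1+e^{-x})$. Since $\varphi'(x)=1/(4\cosh^2(x/2))$, we have $|\varphi'(x+\zeta)|\le4\varphi'(x)$ for complex $|\zeta|\le1$. Cauchy's estimate gives
$$|\varphi^{(s)}|\le4(s-1)!\,\varphi'\qquad(s\ge1).\tag{5}$$

**Lemma A.2 (Two regular statistics).** *Let $\theta>0$.*

1. *For positive weights $w_t$, the soft maximum $\theta\log\sum_tw_te^{y_t/\theta}$ is $(\theta/4)$-regular.*
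2. *For $u\in(0,1)$, let the soft quantile $F_u(y)$ be the unique $z$ with $\sum_t\Pi_t\varphi((y_t-z)/\theta)=u$. Then $F_u$ is $(\theta/21)$-regular.*

*Proof.* Give power series in $\zeta\in\mathbb R^M$ the Banach algebra norm $\|h\|_\rho=\sum_r\|\nabla^rh(0)\|_1\rho^r/r!$. It suffices to show that $h(\zeta)=F(y+\zeta)-F(y)$ has $\|h\|_\rho\le2\rho$.

In part 1, $h=\theta\log\sum_tq_te^{\zeta_t/\theta}$ for a probability vector $q$. Hence $\|h\|_\rho\le-\theta\log(2-e^{1/4})\le2\rho$.

In part 2, expand the defining equation and divide by its derivative in $z$. This gives
$$h=\sum_tq_t\zeta_t+\theta\sum_tq_t\sum_{r\ge2}c_{t,r}\Big(\frac{\zeta_t-h}\theta\Big)^r,$$
where $q$ is a probability vector and $|c_{t,r}|\le4/r$ by (5). Consider series with $h(0)=0$ and $\|h\|_\rho\le2\rho$. For these, $\|(\zeta_t-h)/\theta\|_\rho\le1/7$. The right side maps this ball into itself with Lipschitz constant at most $2/3$. Its fixed point is the required series. ∎

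For a $\rho$-regular $F$, a threshold $z$, and $b\le\tau\le\rho$, put
$$\chi(x)=\varphi((x-z)/\tau),\qquad\psi=\chi\circ F.$$
By Faà di Bruno's formula, $\nabla^r\psi$ is a sum over partitions of $\{1,\dots,r\}$. A partition with block sizes $r_1,\dots,r_s$ contributes $\chi^{(s)}(F)\bigotimes_m\nabla^{r_m}F$, whose $\ell_1$ norm is at most
$$4\cdot2^s\,s!\prod_mr_m!\ \cdot\tau^{1-r}(\tau/\rho)^{r-s}\chi'(F).\tag{6}$$
The sum of $s!\prod_mr_m!$ over all partitions is $2^{r-1}r!$. Therefore
$$\|\nabla^r\psi\|_1\le2\cdot4^r\,r!\,\tau^{1-r}\chi'(F).\tag{7}$$

## B Gaussian comparison

### B.1 Integration by parts

Fix $y\in\mathbb R^M$, vectors $u_1,\dots,u_N$ with $\|u_j\|_\infty\le b$, numbers $a_j>0$, and signs $\varepsilon_j$. Let $A$ be the matrix with columns $a_ju_j$, and suppose its rows satisfy $|A_t|\le\omega\le1$. For $3\le r\le p$ and a standard Gaussian $g\in\mathbb R^N$, define
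$$T_r=\mathbb E\sum_j\varepsilon_ja_j^2\,\partial_{u_j}^r\psi(y+Ag),\qquad\mathcal D=\mathbb E\chi'(F(y+Ag))+e^{-p}/\tau.$$

**Lemma B.1 (One integration by parts).** $\ |T_r|\lesssim(Crb/\tau)^{r-2}\,\omega\,\mathcal D$.

*Proof.* Since $\partial/\partial g_j=a_j\partial_{u_j}$,
$$T_r=\mathbb E\Big\langle\nabla^{r-1}\psi(y+Ag),\ \sum_j\varepsilon_ja_jg_ju_j^{\otimes(r-1)}\Big\rangle.$$
Each entry of the second tensor is Gaussian with standard deviation at most $\omega b^{r-2}$. Apply (7) and (4). ∎

The next lemma replaces $\omega$ by $\tau$. It is the source of the remainder $1/k$.

**Lemma B.2 (Two integrations by parts).** *Suppose $F$ is a soft maximum at temperature $\theta$, $\rho=\theta/4$, and $\omega\le\theta/(C_1p)$ for a sufficiently large $C_1$. Then*
$$|T_r|\lesssim(Crb/\tau)^{r-2}\,\tau\,\mathcal D.$$

*Proof.* Regard $F(y+Ag)$ as a function of $g$, still denoted $F$. In this proof $\nabla$ differentiates in $g$. Let $q(g)$ be the softmax probability vector, and write
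$$f=\nabla F=\mathbb E_qA_t,\qquad H=\nabla^2F=\theta^{-1}\mathrm{Cov}_q(A_t),\qquad H_0=H(0).$$
Then $f_j=a_jx_j$, where $x_j=\langle q,u_j\rangle\in[-b,b]$ and $|\nabla x_j|\le b\omega/\theta$. Also $\operatorname{tr}H\le\omega^2/\theta\le1$.

Set $\Theta=\exp(2\|Ag\|_\infty/\theta)$. Each ratio $q_t(g)/q_t(0)$ lies in $[\Theta^{-1},\Theta]$. Variance is the least mean squared distance to a constant, so
$$\Theta^{-1}H_0\preceq H\preceq\Theta H_0.\tag{8}$$
Moreover, $\mathbb E\Theta^{4p}\le2M\exp(32p^2\omega^2/\theta^2)$, so $\|\Theta\|_{L^{4p}}\le C$.

*Step 1 (two terms remain).* Expand $\partial_{u_j}^r\psi$ by Faà di Bruno's formula. Cauchy–Schwarz gives $\sum_ja_j^2|u_j(t_1)\cdots u_j(t_r)|\le\omega^2b^{r-2}$. By (6), partitions with at most $r-2$ blocks therefore contribute at most
$$2\cdot4^rr!\,(b/\tau)^{r-2}(\omega/\rho)^2\,\tau\mathcal D,$$
which is within the claimed bound.

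Put $h=\chi^{(r-2)}$ and $D=\operatorname{diag}\big(\varepsilon_j(x_j/b)^{r-2}\big)$. The other partitions contribute
$$b^{r-2}\Big\{\binom r2\mathbb E\,h'(F)\operatorname{tr}(DH)+\mathbb E\,h''(F)\langle f,Df\rangle\Big\}.\tag{9}$$
Call a quantity *admissible* if its absolute value is $\lesssim r!\,\tau^{3-r}\mathcal D$. It suffices to show that both expectations in (9) are admissible. By (4) and (5), for $m=0,1,2$,
$$\mathbb E[h^{(m)}(F)\,\xi]\ \text{ is admissible whenever }\ \|\xi\|_{L^p}\lesssim\tau^m.\tag{10}$$

We will use the representation $D=\sum_{\mathbf t}w_{\mathbf t}(g)D^{\mathbf t}$. Here $w_{\mathbf t}=q_{t_1}\cdots q_{t_{r-2}}$, and the $D^{\mathbf t}$ are constant diagonal matrices of operator norm at most one. Since $|\nabla\log q_t|\le2\omega/\theta$ and $\nabla^2\log q_t=-H/\theta$,
$$\sum_{\mathbf t}\big(w_{\mathbf t}+|\nabla w_{\mathbf t}|+|\nabla^2w_{\mathbf t}|\big)\lesssim1.\tag{11}$$

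*Step 2 (a spectral split).* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H_0$, padded with zeros. They satisfy $\mu_m\le1/m$. Let $d$ be the least nonnegative multiple of $4p$ for which
$$\mu_{d+1}\le\max\{\tau,\ 2\mu_{d+4p}\}.$$
Each failure at least halves the leading remaining eigenvalue, and $\tau\ge1/k$. Thus $d\le4p\lceil\log_2k\rceil\lesssim1$.

Let $P$ project onto the first $\min\{d,N\}$ eigenvectors. This projection does not depend on $g$. Put
$$P^\perp=I-P,\qquad f^\perp=P^\perp f,\qquad H^\perp=P^\perp HP^\perp,\qquad\gamma=\sqrt{|f^\perp|^2+\tau^2}.$$
Also put $\nu=|H^\perp(0)|$ and $\mu_*=\max_{m\ge4p}\sqrt m\,\mu_{d+m}$. Splitting $\nu^2=\sum_m\mu_{d+m}^2$ at $m=4p$ and $m=k^2$ gives
$$\nu^2\le4p\,\mu_{d+1}^2+\mu_*^2\sum_{m\le k^2}\frac1m+\sum_{m>k^2}\frac1{m^2}\lesssim\tau^2+\mu_*^2.\tag{12}$$

*Step 3 (the remaining gradient is rarely small).* We claim that
$$K:=1+\Theta\nu/\gamma\quad\text{satisfies}\quad\|K\|_{L^{2p}}\lesssim1.\tag{13}$$
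If $\mu_*=0$, this follows from (12). Otherwise let $m\ge4p$ attain $\mu_*$, and let $E$ be the span of eigenvectors $d+1,\dots,d+m$.

The set $\mathcal C=\{\Theta\le2\}$ is convex. For $g,g'\in\mathcal C$ with $g-g'\in E$, (8) gives
$$\langle f^\perp(g)-f^\perp(g'),g-g'\rangle\ge\tfrac12\mu_{d+m}|g-g'|^2.$$
Thus, for $x>0$, every slice of $\mathcal C\cap\{|f^\perp|\le x\mu_*\}$ parallel to $E$ has diameter at most $4x\sqrt m$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, and the Gaussian density is at most $(2\pi)^{-m/2}$. Hence
$$\mathbb P\big(g\in\mathcal C,\ |f^\perp|\le x\mu_*\big)\le(7x)^m.$$
Since $m\ge4p$, integration gives $\mathbb E\,\mathbf 1_{\mathcal C}(\mu_*/\gamma)^{2p}\le2\cdot7^{2p}$. Together with (12), this controls $K$ on $\mathcal C$.

Outside $\mathcal C$, use $K\le2k\Theta$ and $\mathbb P(\mathcal C^c)\le2M\exp(-C_1^2p^2/17)$. Since $\log M,\log k\le p$, Cauchy–Schwarz gives $\mathbb E\,\mathbf 1_{\mathcal C^c}K^{2p}\le1$ for large $C_1$. This proves (13).

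*Step 4 (trace terms).* Let $J$ be either $H$ or $H^\perp$. Because $P$ commutes with $H_0$, (8) gives $0\le J_{jj}\le\Theta(H_0)_{jj}$. For any fixed vector $v$, writing $\bar A_t=A_t-f$,
$$|\nabla\langle v,Hv\rangle|=\theta^{-2}\big|\mathbb E_q\langle\bar A_t,v\rangle^2\bar A_t\big|\le(2\omega/\theta)\langle v,Hv\rangle.$$
In particular $|\nabla J_{jj}|\le J_{jj}$. Now
$$\operatorname{tr}(DJ)=\langle f,W\rangle,\qquad W_j=\varepsilon_j(x_j/b)^{r-3}\frac{J_{jj}}{a_jb},$$
and $|W_j|+|\nabla W_j|\lesssim\Theta(H_0)_{jj}/(a_jb)$.

The Hessian of a soft maximum in its original coordinates has $\ell_1$ norm at most $2/\theta$. So $((H_0)_{jj}/a_j)_j$ is a combination of the vectors $(a_ju_j(s)u_j(t))_j$ with total absolute weight at most $2/\theta$. Its length is therefore at most $2\omega b/\theta\le b$. It follows that $|W|+|\nabla W|\lesssim\Theta$. By Lemma A.1 and (10),
$$\mathbb E\,h'(F)\operatorname{tr}(DJ)=\mathbb E\,h(F)\,\nabla^*W$$
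is admissible. This handles the first term of (9).

*Step 5 (the low-dimensional part).* Write $\langle f,Df\rangle=\langle f,Bf\rangle+\langle f^\perp,Df^\perp\rangle$, where $B=D-P^\perp DP^\perp=PD+P^\perp DP$. Since $P$ has rank $\lesssim1$, (11) gives $|B|+|\nabla B|+|\nabla^2B|\lesssim1$. Two integrations by parts yield
$$\mathbb E\,h''(F)\langle f,Bf\rangle=\mathbb E\,h(F)\,\nabla^*\nabla^*B-\mathbb E\,h'(F)\operatorname{tr}(BH).\tag{14}$$
The first term is admissible by Lemma A.1. The second is admissible by Step 4, because $\operatorname{tr}(BH)=\operatorname{tr}(DH)-\operatorname{tr}(DH^\perp)$.

*Step 6 (the high-rank part).* Here we condition on $Pg$, and $\nabla$ differentiates only along the range of $P^\perp$. We apply Lemma A.1 conditionally and then integrate its $p$-th power.

By (8), $|\nabla f^\perp|=|H^\perp|\le\Theta\nu$. For independent $s,t\sim q$,
$$|\nabla H^\perp|^2=\theta^{-4}\,\mathbb E_{s,t}\langle\bar A_s,P^\perp\bar A_t\rangle^3\le(2\omega/\theta)^2|H^\perp|^2\le(\Theta\nu)^2.$$
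Put $v=f^\perp/\gamma$, $\beta=\langle v,Dv\rangle$, and $B'=\beta vv^\top$. At $f^\perp$, the first two derivatives of $x\mapsto x/\sqrt{|x|^2+\tau^2}$ have multilinear operator norms at most $1/\gamma$ and $C/\gamma^2$. Hence
$$|v|\le1,\qquad|\nabla v|\le K,\qquad|\nabla^2v|\le CK^2.$$
With (11), these give $|\beta|\le1$, $|\nabla\beta|\lesssim K$, and $|B'|+|\nabla B'|+|\nabla^2B'|\lesssim K^2$.

We have $\langle f^\perp,B'f^\perp\rangle=|v|^4\langle f^\perp,Df^\perp\rangle$. This differs from $\langle f^\perp,Df^\perp\rangle$ by at most $2\tau^2$, an admissible error by (10). Apply the identity (14) to $B'$ in the remaining coordinates. Its first term is admissible by Lemma A.1 and (13). For the second, write
$$\operatorname{tr}(B'H^\perp)=\langle f^\perp,W'\rangle+\beta\langle v,H^\perp v\rangle\frac{\tau^2}{\gamma^2},\qquad W'=\frac{\beta\langle v,H^\perp v\rangle}{\gamma}\,v.$$
The last summand has absolute value at most $\tau K$, so (10) applies. Since $|\nabla\gamma|\le\Theta\nu$, we also have $|W'|+|\nabla W'|\lesssim K^2$. Thus $\mathbb E\,h'(F)\langle f^\perp,W'\rangle=\mathbb E\,h(F)\nabla^*W'$ is admissible. This handles the second term of (9). ∎

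### B.2 Interpolation with a moving threshold

**Proposition B.3 (Gaussian comparison).** *For a sufficiently large $C_0$, suppose one of the following holds.*

- *(a) $F$ is $\rho$-regular with $\rho\ge C_0pk^{-3/4}$. Set $\Delta_0=k^{-3/4}$.*
- *(b) $F$ is a soft maximum with $\theta/4\ge C_0p/k$. Set $\Delta_0=1/k+1/(k\theta)^2$.*

*Let $\xi$ be $\Gamma$ or $\Xi$. Then the unconditional laws of $F(\xi)$ and $F(G)$ are $(\Delta,\eta)$-close for some $\Delta\lesssim\Delta_0$.*

*Proof.* Take $\tau=C_0pk^{-3/4}$ in (a) and $\tau=C_0p/k$ in (b). In both cases $b/\tau\le1/(C_0p)$. Write $\xi=\sum_i\zeta_iX_i$, with $\zeta_i=1$ or $\zeta_i=g_i$. Take $G$ independent of $\xi$, and put
$$Y_s=\sqrt s\,\xi+\sqrt{1-s}\,G,\qquad U(s,z)=\mathbb E\psi(Y_s).$$

*Step 1 (expansion).* Gaussian integration by parts gives
$$\partial_sU=\frac1{2\sqrt s}\sum_i\mathbb E\langle\zeta_iX_i,\nabla\psi(Y_s)\rangle-\frac12\mathbb E\langle\Sigma,\nabla^2\psi(Y_s)\rangle.$$
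Taylor-expand the $i$-th term, through derivatives of order $p$, about $Y^{(i)}=Y_s-\sqrt s\,\zeta_iX_i$. This point is independent of $\zeta_iX_i$. Then return to $Y_s$ by repeatedly substituting
$$\mathbb E\nabla^r\psi(Y^{(i)})=\mathbb E\nabla^r\psi(Y_s)-\sum_{m=2}^{p-r}\frac{s^{m/2}\,\mathbb E\zeta_i^m}{m!}\,\mathbb E\nabla^{r+m}\psi(Y^{(i)})\big[\mathbb EX_i^{\otimes m}\big]+\text{remainder},$$
where the Taylor remainder involves derivatives of order $p+1$.

The first-order terms vanish by centering. The terms of total order two cancel the Gaussian term. Thus $\partial_sU$ is a remainder plus a combination of the quantities
$$\mathbb E\Big\langle\sum_i\bigotimes_m\mathbb EX_i^{\otimes r_m},\ \nabla^r\psi(Y_s)\Big\rangle,\qquad r_m\ge2,\quad3\le r=\sum_mr_m\le p.\tag{15}$$
There are at most $2^r$ such terms of order $r$. Their coefficients have absolute value at most one, since $\mathbb E|\zeta_i|^m\le(m-1)!$. By (7), the total remainder is at most
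$$2^{p+1}(M/k)\,b^{p-1}\sup\|\nabla^{p+1}\psi\|_1\le e^{-p}$$
for large $C_0$.

*Step 2 (polarization).* For a symmetric tensor $T$ and independent uniform signs $\epsilon_m$,
$$T[x_1,\dots,x_r]=\frac{r^r}{r!}\,\mathbb E\,\epsilon_1\cdots\epsilon_r\,T[u,\dots,u],\qquad u=\frac1r\sum_m\epsilon_mx_m.$$
In (15), each $x_m$ is a copy of $X_i$. Therefore $\|u\|_\infty\le b$ and $\mathbb Euu^\top\preceq\mathrm{Cov}(X_i)$. Apply Carathéodory's theorem to the pair $(u^{\otimes2},\epsilon_1\cdots\epsilon_ru^{\otimes r})$. It expresses (15) as a finite sum
$$\frac{r^r}{r!}\sum_j\varepsilon_jw_j\,\mathbb E\,\partial_{u_j}^r\psi(Y_s),\qquad w_j>0,\quad\|u_j\|_\infty\le b,\quad\sum_jw_ju_ju_j^\top\preceq\Sigma.$$

For $0<\alpha\le1-s$, put $a_j=\sqrt{\alpha w_j}$. Then $Y_s$ has the law of $Y'+Ag$ with $Y'$ independent of $g$, and the rows of $A$ have length at most $\omega=\sqrt{\alpha/k}$. So (15) is at most $e^r\alpha^{-1}\mathbb E|T_r|$ in absolute value, with $T_r$ evaluated at $y=Y'$.

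*Step 3 (a differential inequality).* In (a), take $\alpha=1-s$ and use Lemma B.1. In (b), take $\alpha=\min\{1-s,\ k\theta^2/(C_1p)^2\}$ and use Lemma B.2. For large $C_0$, the sum over $r$ is dominated by a geometric series. Since $\mathbb E\chi'(F(Y_s))=-\partial_zU$, we obtain
$$|\partial_sU|\le a(s)\big(-\partial_zU+e^{-p}/\tau\big)+e^{-p}\tag{16}$$
for all $z$, where
$$a(s)\lesssim\frac{k^{-3/2}}{\tau\sqrt{1-s}}\ \text{ in (a)},\qquad a(s)\lesssim\frac1k\Big(\frac1{1-s}+\frac1{k\theta^2}\Big)\ \text{ in (b)}.$$

*Step 4 (moving the threshold).* Put $s_1=1-1/k$ and $\bar a(s)=\int_0^sa$. Then $\bar a(s_1)\lesssim\Delta_0$ and $\bar a(s_1)/\tau\lesssim k$. Integrating (16) along the curves $z\pm\bar a(s)$ gives
$$U(s_1,z+\bar a(s_1))-\eta/2\ \le\ U(0,z)\ \le\ U(s_1,z-\bar a(s_1))+\eta/2.$$
To remove the smoothing, use
$$\mathbf 1\{x>z+p\tau\}-e^{-p}\le\varphi((x-z)/\tau)\le\mathbf 1\{x>z-p\tau\}+e^{-p}.\tag{17}$$
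Finally, outside an event of probability $4Me^{-p}$,
$$\|Y_{s_1}-\xi\|_\infty\le\|\xi\|_\infty/k+\|G\|_\infty/\sqrt k\lesssim1/k.$$
Since $F$ is Lipschitz, the claim follows. ∎

## C The multiplier gap

**Proposition C.1 (Conditional comparison).** *Under either hypothesis of Proposition B.3, the following holds with probability at least $1-2\eta$. The conditional law of $F(\widehat G)$ given $S$ is $(\Delta,C\eta)$-close to the law of $F(G)$, with $\Delta\lesssim\Delta_0$.*

*Proof.* Take $\tau=C_0p/k$, and write $\mathbb E_g$ for expectation over the multipliers. For $a\in[\eta,1-\eta]$, define $Z_a=Z_a(S)$ by
$$\mathbb E_g\,\varphi\big((F(\Xi)-Z_a)/\tau\big)=a.$$
Define $Z_a^{(i)}$ in the same way from $\Xi^{(i)}=\Xi-g_iX_i$. In Steps 1 and 2, fix the store, take $z=Z_a$, and put $\mathcal D_0=\mathbb E_g\chi'(F(\Xi))$.

*Step 1 (the density is not negligible).* As a function of $g$, $F(\Xi)$ is $(2/\sqrt k)$-Lipschitz. The Gaussian Poincaré inequality and $\chi'\le1/(4\tau)$ give $\mathrm{Var}_g\,\psi(\Xi)\le\mathcal D_0$. Also $\mathbb E_g[\psi(1-\psi)]=\tau\mathcal D_0$. Adding the two,
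$$\eta/2\le a(1-a)\le(1+\tau)\mathcal D_0.$$
By the choice of $C_*$, we have $e^{-p}\le b\,\mathcal D_0$.

*Step 2 (deleting one block).* Let $h_i(s)=\mathbb E_g\psi(\Xi^{(i)}+\sqrt s\,g_iX_i)$. The heat equation and one integration by parts give
$$h_i^{(m)}(1)=2^{-m}\,\mathbb E_g\,g_i\,\partial_{X_i}^{2m-1}\psi(\Xi).$$
For any unit vector $v\in\mathbb R^n$, the entries of $\sum_iv_ig_iX_i^{\otimes(2m-1)}$ are Gaussian with standard deviation at most $b^{2m-1}$. By (4), (7), and duality,
$$\Big(\sum_ih_i^{(m)}(1)^2\Big)^{1/2}\le C\sqrt p\;b\,(Cmb/\tau)^{2m-2}\,\mathcal D_0.$$

Taylor-expand $h_i(0)$ about $s=1$ through order $p$. By (7) and $\sum_i\|X_i\|_\infty^2\le M/k$, the absolute remainders sum to at most $e^{-p}$. Hence $d_i=h_i(0)-h_i(1)$ satisfies
$$\Big(\sum_id_i^2\Big)^{1/2}\le C\sqrt p\;b\,\mathcal D_0.$$
This $C$ does not grow with $C_0$, so we may assume $|d_i|\le\tau\mathcal D_0/6$.

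The function $\log\varphi'$ is 1-Lipschitz, $g_i$ is independent of $\Xi^{(i)}$, and $\mathbb Ee^{2b|g_i|/\tau}\le2$. Therefore the function $z'\mapsto\mathbb E_g\varphi((F(\Xi^{(i)})-z')/\tau)$ has slope at most $-\mathcal D_0/6$ within distance $\tau$ of $Z_a$. Its value at $Z_a$ is $a+d_i$. Consequently $|Z_a-Z_a^{(i)}|\le6|d_i|/\mathcal D_0$, and for every store,
$$\sum_i(Z_a-Z_a^{(i)})^2\le B^2,\qquad B=C\sqrt p/k.\tag{18}$$

*Step 3 (concentration of the quantile).* Reveal the blocks in order, generating a filtration $(\mathcal F_i)$. Since $Z_a^{(i)}$ does not use block $i$, the Doob martingale of $Z_a$ has increments
$$\mathbb E[Z_a-Z_a^{(i)}\mid\mathcal F_i]-\mathbb E[Z_a-Z_a^{(i)}\mid\mathcal F_{i-1}].$$
By (18), each increment has size at most $2B$. After any stopping time, the conditional expectation of the remaining sum of squared increments is at most $B^2$.

By the maximal inequality, the martingale then moves more than $2B$ with conditional probability at most $1/4$. When it first does so, it has moved at most $4B$. Iterating gives
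$$\mathbb P(|Z_a-\mathbb EZ_a|>4pB)\le4^{-p}.$$

*Step 4 (identifying the center).* Call a store good if $|Z_a-\mathbb EZ_a|\le4pB$ for all multiples $a$ of $\eta$ in $[\eta,1-\eta]$. A store is good with probability at least $1-\eta$.

By monotonicity in $a$ and (17), the conditional laws of $F(\Xi)$ under any two good stores are $(\Delta_1,C\eta)$-close, with $\Delta_1\lesssim1/k$. Averaging over one store shows that each good conditional law is $(\Delta_1,C\eta)$-close to the unconditional law. Proposition B.3 compares that law with the law of $F(G)$.

*Step 5 (empirical centering).* We have $\Xi_t-\widehat G_t=\Gamma_t\sum_ig_i\pi_i(t)$. With probability at least $1-\eta$, $\|\Gamma\|_\infty\le\sqrt{2p/k}$. On that event, $\|\Xi-\widehat G\|_\infty\le2p/k$ with conditional probability at least $1-\eta$. The Lipschitz property of $F$ completes the proof. ∎

## D The exact transfer principle

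### D.1 Optimal constants

*Proof of Lemma 4.1.* A $(\kappa,\Pi)$-bounded pipeline satisfies
$$\mathbb P(\Gamma_T>z\mid S)\le\min\{1,e^\kappa\Pi(t:\Gamma_t>z)\}.$$
Equality holds for all $z$ if $T$ is drawn from the upper $e^{-\kappa}$ fraction of $\Pi$, ranked by $\Gamma_t$, with ties split proportionally. This proves part 1.

Part 2 follows from the Donsker–Varadhan identity $\sup_Q\{\mathbb E_Q\Gamma-\mathrm{KL}(Q\|\Pi)/\lambda\}=V(\Gamma)$. ∎

### D.2 From regular statistics to certificates

*Proof of Theorem 4.2.* It suffices to prove $(\Delta,C\eta)$-closeness, with exceptional probability $C\eta$ for the conditional statement. Rescaling $\eta$ then gives the theorem.

*Step 1 (a finite library suffices).* Draw $M$ transcripts independently from $\Pi$, independently of everything else. Let $\Pi_M$ be their empirical law, treating repeated transcripts as separate coordinates. Let $y$ be any of $\Gamma,G,\widehat G$.

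In the posterior case, write $Z=\int e^{\lambda y}d\Pi$, $Z_M=\int e^{\lambda y}d\Pi_M$, and $\bar y=\int y\,d\Pi$. Jensen's inequality gives $Z\ge e^{\lambda\bar y}$. Sub-Gaussianity and Cauchy–Schwarz then give
$$\mathbb E(Z_M/Z-1)^2\le\frac1M\,\mathbb E\int e^{2\lambda(y_t-\bar y)}\,\Pi(dt)\le\frac{e^{8\lambda^2/k}}M.$$
Take $M=\lceil12k^2\eta^{-2}e^{8\lambda^2/k}\rceil$. By Chebyshev's inequality and averaging, some fixed sample satisfies $\mathbb P(|Z_M/Z-1|>1/(2k))\le\eta^2$ for all three processes. Outside these events, replacing $\Pi$ by $\Pi_M$ changes $V$ by at most $1/k$, because $\lambda\ge1$. If the original library has fewer than $M$ points, keep it instead and discard points of zero mass. Either way, $p\le C\Lambda$.

In the realized case, use the Dvoretzky–Kiefer–Wolfowitz bound
$$\mathbb E\sup_z|\Pi_M(y>z)-\Pi(y>z)|\le C/\sqrt M.$$
Take $M=\lceil Ce^{2\kappa}\eta^{-4}\rceil$. For some fixed sample, the conditional tail function of $V(y)$ changes by at most $\eta^2$ in expected supremum norm, for all three processes. Here $p\le C(\kappa+\log(k/\eta))$.

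In both cases, Markov's inequality turns the error $\eta^2$ for $\widehat G$ into a conditional error $\eta$, outside a set of stores of probability $\eta$. We may therefore work with the finite library.

*Step 2 (posterior risk).* Now $V$ is a soft maximum at temperature $\theta=1/\lambda$. Put $\theta_0=4C_0pk^{-3/4}$. If $\theta\ge\theta_0$, case (a) of Propositions B.3 and C.1 applies directly.

If $\theta<\theta_0$, apply that case to $\theta_0\log\sum_t\exp\{(y_t+\theta\log\Pi_t)/\theta_0\}$. Both this function and $V$ lie within $\theta_0\log M$ of $\max_t(y_t+\theta\log\Pi_t)$. Thus the remainder is $\lesssim k^{-3/4}$ for every $\lambda$.

If $\theta\ge4C_0p/k$, case (b) also gives a remainder $\lesssim1/k+\lambda^2/k^2$. Otherwise $1\lesssim\lambda^2/k^2$, and that bound follows from the previous one. This proves the posterior case.

*Step 3 (realized gap).* Take $\theta=21C_0pk^{-3/4}$, and let $F_u$ be the soft quantile of Lemma A.2. For $u$ uniform on $(0,e^{-\kappa})$,
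$$\mathbb P_u(F_u(y)>z)=\min\Big\{1,\ e^\kappa\sum_t\Pi_t\varphi((y_t-z)/\theta)\Big\}.$$
By (17), this mixture is $(p\theta,e^{\kappa-p})$-close to $V(y)$ for every $y$. Since $M\ge e^\kappa$, we have $e^{\kappa-p}\le\eta$.

For each $u$, case (a) of Propositions B.3 and C.1 applies to $F_u$. Averaging over $u$ proves the Gaussian comparison. For the multiplier comparison, run this step with $\eta^2$ in place of $\eta$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\eta$ the conditional comparison fails for at most an $\eta$ fraction of the values of $u$. Averaging over $u$ completes the proof. ∎

### D.3 Sharpness of the remainder

*Proof of Theorem 4.4.* *Part 1.* Score one prompt on $k$ independent Bernoulli$(q)$ losses, so that $V(\Gamma)=q-\mathrm{Bin}(k,q)/k$. Let $q_\pm=\frac12\pm\frac1{8k}$. The two store laws have the same Gaussian gap, and their total variation distance is at most $1/4$.

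The function $h(q)=\mathbb P(\mathrm{Bin}(k,q)\le(k-1)/2)$ equals $1/2$ at $q=1/2$. On $[q_-,q_+]$,
$$h'(q)=-k\,\mathbb P\big(\mathrm{Bin}(k-1,q)=(k-1)/2\big)\le-1,$$
because $(k-1)/2$ is a mode. Hence $h(q_-)>\frac12+\eta$ and $h(q_+)<\frac12-\eta$. It follows that $c(\frac12+\eta)\ge\frac3{8k}$ under $q_-$, while $c(\frac12-\eta)\le-\frac3{8k}$ under $q_+$.

A statistic as in the statement would be positive with probability at least $2/3$ under $q_-$ and at most $1/3$ under $q_+$. This contradicts the total variation bound.

*Part 2.* Take $M$ prompts with independent Bernoulli$(1/4)$ losses $\ell$, the same $k$ scored items, and a uniform prior. As $M\to\infty$, the law of large numbers gives
$$V(G)\to\frac{3\lambda}{32k},\qquad V(\Gamma)\to\frac k\lambda\log\mathbb E\,e^{(\lambda/k)(1/4-\ell)}=\frac{3\lambda}{32k}-\frac{\lambda^2}{64k^2}+O\Big(\frac{\lambda^3}{k^3}\Big),$$
since $1/4-\ell$ has variance $3/16$ and third cumulant $-3/32$. ∎
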